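\documentclass[letterpaper, conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite,url}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xd}{\mathcal{X}_d}
\newcommand{\Xv}{\mathcal{X}_{\mathrm{virt}}}
\newcommand{\Xt}{\mathcal{X}_{\mathrm{true}}}
\newcommand{\Hset}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tran}{^{\top}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}

\title{Backward Error in Set-Membership Multilateration:\\ A Virtual Anchor and Sharp Complexity Thresholds for Equal Noise Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under unknown-but-bounded range errors, the positions compatible with the measurements form a nonconvex set $\Xt$, which is enclosed in \cite{CalafioreSIAM,CalafioreGeo} by a convex localization set $\X=\Xd\cap\Hset$.
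We ask how much the error bounds must be inflated for every point of such an enclosure to fit the data, and what inflation efficient computation requires.
For squared-range intervals of equal width we answer exactly.
Let $\kappa\ge1$ bound the $\ell_1$ norm of some affine coordinates of the target with respect to the anchors, so that $\kappa=1$ in their convex hull.
The set $\X$ needs an inflation factor of at most $1+2\kappa$, however ill-conditioned the anchors are.
If $\kappa$ is known, one \emph{virtual anchor}, obtained from a convex quadratic program, gives a convex set that still contains the target and needs only $1+\kappa$.
For each fixed rational $\kappa$, with the dimension part of the input, both factors are optimal unless $\mathrm{P}=\mathrm{NP}$: the first for bounding $\Xt$ in a given direction, the second even for finding one point that fits the data.
Finally, for targets in the convex hull of an anchor pool, selection by the D-score guarantees a factor independent of the pool, whereas selection by the E-score does not.
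\end{abstract}

\section{Introduction}
Locating a point from noisy distances to known anchors is a nonconvex problem whose difficulty depends on the error model.
The least-squares fit of squared ranges can be computed globally and efficiently \cite{BeckStoicaLi2008}.
With interval errors one must handle an intersection $\Xt$ of annuli, and the usual tools are interval analysis \cite{Jaulin2001} and convex relaxation \cite{Shi2017}.

Calafiore \cite{CalafioreSIAM} encloses $\Xt$ in the convex set $\X=\Xd\cap\Hset$, where the polyhedron $\Xd$ comes from differences of measurements and $\Hset$ from the upper range bounds; the same constraints are used in \cite{Kumar2026}.
The sequel \cite{CalafioreGeo} bounds the size of $\X$ through the anchors' scatter matrix $S(A)$ and the radius $\rho_\star$ of a ball containing $\Hset$.
It also proposes selecting anchors by $\det S(A)$ (the D-score) or $\lambda_{\min}(S(A))$ (the E-score), and finds both close to an oracle in experiments.
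Neither \cite{CalafioreSIAM} nor \cite{CalafioreGeo} proves a bound on the conservatism of $\Xt\subseteq\X$.

This paper measures conservatism in the units of the sensors.
The \emph{backward error} of a position is the amount by which the measurement intervals must be extended to make it feasible, as in the classical analysis of linear systems \cite{OettliPrager1964}.
An enclosure with small backward error is contained in the exact feasible set of moderately worse sensors.
How much sensor accuracy does $\X$ give away in this sense, and could any efficient method give away less?

The closest earlier results concern intersections of balls or ellipsoids, without lower range bounds.
The program defining $\rho_\star$ goes back to Beck \cite{Beck2007}.
Xia, Yang, and Wang \cite{Xia2021} show that finding the smallest ball containing $\Hset$ is NP-hard, and give an instance-dependent approximation ratio.
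Semidefinite relaxation approximates quadratic maximization over concentric ellipsoids within a logarithmic factor \cite{NRT1999}, while norm maximization over polytopes has no constant-factor approximation unless $\mathrm{P}=\mathrm{NP}$ \cite{Brieden2002}.
We know of no earlier sharp approximation threshold for interval multilateration.

Suppose that the squared-range intervals have equal width, and that the target is an affine combination of the anchors with coefficients of $\ell_1$ norm at most $\kappa$. Our contributions are:
1) a proof that $\X$ needs an inflation factor of at most $1+2\kappa$, and a virtual-anchor refinement that needs $1+\kappa$ when $\kappa$ is known;
2) our main result, that for fixed rational $\kappa$ and variable dimension these factors are the exact boundaries between polynomial time and NP-hardness, for directional bounding and for fitting respectively;
and 3) a worst-case separation between the D- and E-scores.
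Inside the anchors' convex hull the two thresholds are $3$ and $2$.

\section{Localization sets and backward error}
Let $A=[a^{(1)}\cdots a^{(m)}]\in\R^{n\times m}$ collect the anchors, with repetitions allowed, and let $\bar a$ be their centroid.
We assume throughout that they affinely span $\R^n$, that is,
\[
S(A)\doteq\sum_{i=1}^m(a^{(i)}-\bar a)(a^{(i)}-\bar a)\tran\succ0 .
\]
Norms without a subscript are Euclidean.
The squared distance from the target to $a^{(i)}$ lies in a known interval $[\xi_i^-,\xi_i^+]$ of width $w_i>0$. Define
\begin{align*}
\lambda(x)&\doteq\max_i\big(\xi_i^--\norm{x-a^{(i)}}^2\big),\\
\sigma(x)&\doteq\min_i\big(\xi_i^+-\norm{x-a^{(i)}}^2\big).
\end{align*}
Thus $s\in[\lambda(x),\sigma(x)]$ exactly when
\begin{equation}
\xi_i^-\le\norm{x-a^{(i)}}^2+s\le\xi_i^+,\qquad i=1,\dots,m.
\label{eq:shift}
\end{equation}
The polyhedron $\Xd$ consists of the points admitting such a common shift \cite{CalafioreSIAM}. Hence
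\[
\Xd=\{\lambda\le\sigma\},\quad \Hset=\{\sigma\ge0\},\quad
\Xt=\{\lambda\le0\le\sigma\}.
\]
The backward error and the inflated feasible sets are
\[
e(x)\doteq\max\{0,\lambda(x),-\sigma(x)\},\quad
\Xt^{\eta}\doteq\{x:e(x)\le\eta\}.
\]
For a common width $w_0$, passing from $\Xt$ to $\Xt^{\theta w_0}$ inflates every interval about its midpoint by the factor $1+2\theta$.
For $x\in\X=\Xd\cap\Hset$ we have
\begin{equation}
e(x)=\max\{0,\lambda(x)\}\in[\lambda(x),\sigma(x)].
\label{eq:eX}
\end{equation}

The anchor geometry enters through the convex function
\[
W(x)\doteq\min\{w\tran\abs{p}:\ Ap=x,\ \one\tran p=1\}.
\]
For equal widths $W=w_0\Lambda$, where $\Lambda(x)$ is the least $\ell_1$ norm of affine coordinates of $x$.
We call $\Lambda$ the \emph{Lebesgue function}, as in interpolation theory.
It satisfies $\Lambda\ge1$, with equality exactly on the anchors' convex hull.
Applying one invertible affine map to the anchors and to $x$ leaves $\Lambda(x)$ unchanged, so flattening the whole configuration does not increase it.

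\begin{remark}[Computation]\rm
\label{rem:qp}
We use the standard substitution of a variable $t$ for $\norm{x}^2$, as in \cite{BeckStoicaLi2008,Xia2021}.
Let $\mathcal P$ be the polytope of pairs $(x,t)$ with
\[
\xi_i^-\le t-2x\tran a^{(i)}+\norm{a^{(i)}}^2\le\xi_i^+,\qquad i=1,\dots,m.
\]
This is \eqref{eq:shift} with $s=t-\norm{x}^2$.
Maximizing $\sigma$ over $\Xd$ therefore amounts to maximizing $t-\norm{x}^2$ over $\mathcal P$.
Likewise, $\X$ meets a halfspace $G$ exactly when this maximum, restricted to $x\in G$, is nonnegative.
These are convex quadratic programs, which for rational data can be solved exactly in polynomial time \cite{KTK1980}.
\end{remark}

\section{Backward-error certificates}
The bounds of this section rest on the fact that a difference of two squared distances is affine in the anchor.

\begin{lemma}
\label{lem:key}
Let $x^\star\in\Xt$, $x\in\Xd$, and $s\in[\lambda(x),\sigma(x)]$. Then, for every $a\in\R^n$,
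\begin{equation}
\big|\norm{x-a}^2+s-\norm{x^\star-a}^2\big|\le W(a).
\label{eq:interp}
\end{equation}
In particular,
\begin{equation}
\sigma(x)+\norm{x-x^\star}^2\le W(x^\star).
\label{eq:key}
\end{equation}
\end{lemma}

\begin{proof}
The expression $f(a)$ inside the absolute value is affine in $a$.
At $a^{(i)}$ it is a difference of two numbers in $[\xi_i^-,\xi_i^+]$, so $\abs{f(a^{(i)})}\le w_i$.
If $Ap=a$ and $\one\tran p=1$, then $\abs{f(a)}=\abs{\sum_ip_if(a^{(i)})}\le w\tran\abs p$, which proves \eqref{eq:interp}.
For \eqref{eq:key}, take $a=x^\star$ and $s=\sigma(x)$.
\end{proof}

When $\X\neq\varnothing$, let $c$ be the maximizer of the strictly concave function $\sigma$ over $\Xd$, and put $\sigma_\star\doteq\sigma(c)$.
Recall from \cite{CalafioreGeo} that $\rho_\star^2$ is the minimum, over $p\ge0$ with $\one\tran p=1$, of
\[
\rho(p)^2=\sum_ip_i\big(\xi_i^+-\norm{a^{(i)}}^2\big)+\norm{Ap}^2 .
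\]

\begin{proposition}
\label{prop:X}
For every $x\in\X$,
\begin{equation}
e(x)+\norm{x-c}^2\le\sigma_\star\le\rho_\star^2 .
\label{eq:online}
\end{equation}
Moreover, $\sigma_\star\le W(x^\star)$ for every $x^\star\in\Xt$.
Hence, if the widths equal $w_0$ and some $x^\star\in\Xt$ has $\Lambda(x^\star)\le\kappa$, then
\begin{equation}
\Xt\subseteq\X\subseteq\Xt^{\kappa w_0}.
\label{eq:sandwich}
\end{equation}
\end{proposition}

\begin{proof}
The function $\sigma(x)+\norm{x}^2$ is concave. For $x\in\Xd$ and $0<\tau<1$, optimality of $c$ gives
\begin{align*}
\sigma_\star&\ge\sigma(c+\tau(x-c))\\
&\ge(1-\tau)\sigma_\star+\tau\sigma(x)+\tau(1-\tau)\norm{x-c}^2 .
\end{align*}
Rearranging and letting $\tau\to0$ yields $\sigma(x)+\norm{x-c}^2\le\sigma_\star$, and \eqref{eq:eX} gives the first inequality.
Next, for every $p\ge0$ with $\one\tran p=1$,
\[
\sigma_\star\le\sum_ip_i\big(\xi_i^+-\norm{c-a^{(i)}}^2\big)=\rho(p)^2-\norm{c-Ap}^2 .
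\]
Finally, \eqref{eq:key} at $x=c$ gives $\sigma_\star\le W(x^\star)$.
\end{proof}

Thus $\rho_\star$, introduced as a bound on size, also certifies consistency with the lower range bounds.
For targets outside the convex hull, $W$ gives the exact first-order worst case in every anchor geometry.

\begin{proposition}
\label{prop:exact}
Fix the anchors, the vector $w$ defining $W$, and a point $x^\star$ outside the anchors' convex hull.
Over all intervals of widths $\tau w_i$ for which $x^\star\in\Xt$,
\[
\sup\,\max_{x\in\X}e(x)=\tau W(x^\star)+O(\tau^2),\qquad\tau\to0^+ .
\]
\end{proposition}

\begin{proof}
Proposition~\ref{prop:X} gives the upper bound.
By linear programming duality, there is an affine function
$\varphi(a)=W(x^\star)-2u\tran(a-x^\star)$ with $\abs{\varphi(a^{(i)})}\le w_i$ for all $i$.
An optimal $p$ for $W(x^\star)$ has an entry $p_j<0$, and complementary slackness gives $\varphi(a^{(j)})=-w_j$.
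Set $x=x^\star+\tau u$ and $s=\tau W(x^\star)-\tau^2\norm u^2$, so that
\[
\norm{x-a}^2+s=\norm{x^\star-a}^2+\tau\varphi(a).
\]
Choose $\xi_i^-=\norm{x^\star-a^{(i)}}^2+\tau\min\{0,\varphi(a^{(i)})\}$.
Then $x^\star\in\Xt$ and \eqref{eq:shift} holds, with equality on the left for $i=j$.
For small $\tau$ we have $s\ge0$, hence $x\in\X$ and $e(x)=s$.
\end{proof}

Inequality \eqref{eq:key} also suggests an improvement.
A large backward error requires a large $\sigma_\star$, and a large $\sigma_\star$ forces the target to be close to $c$.
Suppose that the target is known to satisfy $W(x^\star)\le\bar W$.
We place a \emph{virtual anchor} at $c$, with upper squared-range bound $\bar W-\sigma_\star$ and no lower bound.
The localization set of the $m+1$ anchors is
\begin{equation}
\Xv\doteq\{x\in\X:\ e(x)+\norm{x-c}^2\le\bar W-\sigma_\star\}.
\label{eq:Xv}
\end{equation}

\begin{proposition}
\label{prop:virt}
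Assume $\X\ne\varnothing$. The set $\Xv$ is convex and contains every $x^\star\in\Xt$ with $W(x^\star)\le\bar W$. Each $x\in\Xv$ satisfies
\begin{equation}
e(x)+\norm{x-c}^2\le\bar W/2 .
\label{eq:half}
\end{equation}
In particular, for equal widths $w_0$ and $\bar W=\kappa w_0$,
\begin{equation}
\Xt\cap\{\Lambda\le\kappa\}\subseteq\Xv\subseteq\Xt^{\kappa w_0/2}.
\label{eq:sandwich2}
\end{equation}
Two convex quadratic programs find a point of $\Xv$ or show that it is empty.
\end{proposition}

\begin{proof}
The function $\lambda(x)+\norm{x-c}^2$ is a maximum of $m$ affine functions.
By \eqref{eq:eX}, $\Xv$ is thus the intersection of $\X$ with $m$ halfspaces and one ball.
It contains the stated points by \eqref{eq:key} at $x=c$.
Averaging \eqref{eq:Xv} with the first inequality in \eqref{eq:online} gives \eqref{eq:half}.
The first program computes $c$ and $\sigma_\star$.
The second maximizes $t-\norm x^2$ over $\mathcal P$ subject to
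$t-2c\tran x+\norm c^2\le\bar W-\sigma_\star$.
It has a nonnegative value exactly when $\Xv\neq\varnothing$, and its optimal $x$ then belongs to $\Xv$.
\end{proof}

\section{Sharp complexity thresholds}
Fix rational constants $\kappa\ge1$ and $\theta\ge0$.
An input consists of rational anchors and rational intervals of a common width $w_0$, and the dimension is part of the input.
We consider two promise problems.

\emph{$\mathrm{Fit}(\kappa,\theta)$:} distinguish the case in which $\Xt$ contains a point with $\Lambda\le\kappa$ from the case $\Xt^{\theta w_0}=\varnothing$.

\emph{$\mathrm{Bound}(\kappa,\theta)$:} given also a rational $x^\star\in\Xt$ with $\Lambda(x^\star)\le\kappa$ and a rational closed halfspace $G$, distinguish $\Xt\cap G\ne\varnothing$ from $\Xt^{\theta w_0}\cap G=\varnothing$.

A polynomial-time estimator that achieves $e(x)\le\theta w_0$ for all targets with $\Lambda\le\kappa$ solves the first problem.
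The second is solved by any method that computes a number between the maxima of a given linear function over $\Xt$ and over $\Xt^{\theta w_0}$.

Both lower bounds use the next lemma, a variant of the hardness of norm maximization \cite{Brieden2002}.
We need its one-sided constraints and its convex-hull condition to reach the exact constants.
The proof encodes Label Cover in a subspace, a technique used for other geometric problems in \cite{GRSW2016}.

\begin{lemma}
\label{lem:gap}
For every fixed $\gamma\in(0,1)$, given rational vectors $r_j$ spanning $\R^d$, it is NP-hard to distinguish:
\begin{itemize}
\item[(Y)] some unit vector $z\in\operatorname{conv}\{r_j\}$ satisfies $0\le r_j\tran z\le1$ for all $j$;
\item[(N)] every $z$ with $\abs{r_j\tran z}\le1$ for all $j$ has $\norm z^2\le\gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
A Label Cover instance is a bipartite graph with sides $U,V$, all vertices of $V$ having the same positive degree, together with a map $\pi_{uv}:\Sigma_U\to\Sigma_V$ on each edge.
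A labeling $\ell$ satisfies the edge $uv$ if $\pi_{uv}(\ell(u))=\ell(v)$.
For suitable finite alphabets depending only on $\gamma$, it is NP-hard to distinguish instances where some labeling satisfies all edges from those where every labeling satisfies at most a fraction $\gamma/16$ \cite{ALMSS1998,Raz1998,Feige1998}.

\emph{Construction.}
Let $K$ be the least positive integer with $K^2\ge16(\abs U+\abs V)/\gamma$.
Give each vertex of $V$ the multiplicity $\lfloor(K^2-\abs U)/\abs V\rfloor$.
The remainder of $K^2$ lies between $\abs U$ and $\abs U+\abs V$; split it into positive integer multiplicities on $U$.
Let $\mu_\nu$ be the multiplicity of the vertex $\nu$ divided by $K^2$.
These weights sum to one, are constant on $V$, and have total at most $\gamma/16$ on $U$.

Consider families $y=(y_\nu)$, where $y_\nu$ is a real vector indexed by the labels of $\nu$.
Let $Jy\in\R^d$ list each $y_\nu/K$ as many times as its multiplicity, so that
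\begin{equation}
(Jy)\tran Jy'=\sum_\nu\mu_\nu\,y_\nu\tran y'_\nu .
\label{eq:J}
\end{equation}
Let $\mathcal L$ be the subspace of those $Jy$ for which
\[
y_v(\beta)=\sum_{\alpha:\,\pi_{uv}(\alpha)=\beta}y_u(\alpha)
\]
for all edges $uv$ and labels $\beta$, and let $\Pi$ be the orthogonal projector onto $\mathcal L$.
The vectors $r_j$ are of two kinds.
For each vertex $\nu$ and each set $T$ of its labels, take the vector $r_{\nu,T}\in\mathcal L$ representing on $\mathcal L$ the functional $Jy\mapsto\sum_{\alpha\in T}y_\nu(\alpha)$.
Take also the columns of $M(I-\Pi)$, where $M=\lceil\sqrt{2d/\gamma}\,\rceil$.
The first kind spans $\mathcal L$ and the second spans $\mathcal L^\perp$.
The alphabets are fixed, so rational linear algebra produces all these vectors in polynomial time.

\emph{Satisfiable instances.}
Let $\ell$ satisfy all edges, let $y_\nu$ be the indicator of $\ell(\nu)$, and set $z=Jy$.
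Then $z\in\mathcal L$, $\norm z=1$, and every $r_j\tran z$ is $0$ or $1$.
By \eqref{eq:J}, the vectors $z$ and $\sum_\nu\mu_\nu r_{\nu,\{\ell(\nu)\}}$ of $\mathcal L$ represent the same functional on $\mathcal L$.
They are therefore equal, and (Y) holds.

\emph{Instances of small value.}
Suppose $\abs{r_j\tran z}\le1$ for all $j$, and write $\Pi z=Jy$.
The second kind of vector gives $\norm{z-\Pi z}^2\le d/M^2\le\gamma/2$.
The first kind, with $T$ the positive and then the negative support of $y_\nu$, gives $\norm{y_\nu}_1\le2$.
Label the vertices independently, assigning $\alpha$ to $\nu$ with probability at least $\abs{y_\nu(\alpha)}/2$.
For each edge,
\[
\norm{y_v}^2=\sum_\alpha y_u(\alpha)\,y_v(\pi_{uv}(\alpha))
\le4\Pr[uv\text{ is satisfied}].
\]
By regularity, the average of $\norm{y_v}^2$ over $V$ is at most $\gamma/4$.
Also $\sum_{u\in U}\mu_u\norm{y_u}^2\le\gamma/4$.
Hence $\norm{\Pi z}^2\le\gamma/2$, and (N) holds.
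\end{proof}

\begin{theorem}
\label{thm:main}
For fixed rational $\kappa\ge1$ and $\theta\ge0$, equal widths, and variable dimension:
\begin{itemize}
\item[(a)] $\mathrm{Fit}(\kappa,\theta)$ is solvable in polynomial time if $\theta\ge\kappa/2$, and is NP-hard if $\theta<\kappa/2$;
\item[(b)] $\mathrm{Bound}(\kappa,\theta)$ is solvable in polynomial time if $\theta\ge\kappa$, and is NP-hard if $\theta<\kappa$, even for coordinate halfspaces.
\end{itemize}
\end{theorem}

\begin{proof}
For the algorithms, accept in (a) when $\X$ and $\Xv$ are nonempty, with $\bar W=\kappa w_0$, and accept in (b) when $\X\cap G\ne\varnothing$.
They are correct by \eqref{eq:sandwich2} and \eqref{eq:sandwich}, and polynomial by Remark~\ref{rem:qp} and Proposition~\ref{prop:virt}.
For hardness we reduce from Lemma~\ref{lem:gap}.
In both reductions the anchors affinely span the space because the $r_j$ span $\R^d$.

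\emph{Hardness of (a).}
Put $w_0=2/\kappa$ and $\eta=\theta w_0<1$, and choose $\gamma$ with $(1+\kappa)^2\gamma<1-\eta$.
Use the following anchors, with intervals of width $w_0$:
\[
\begin{array}{c|l}
\text{anchor}&\text{lower endpoint}\\ \hline
0&1\\
-r_j/\kappa&1+\norm{r_j}^2/\kappa^2\\
r_j/\kappa&\max\{0,\ 1+\norm{r_j}^2/\kappa^2-w_0\}.
\end{array}
\]
In case (Y),
\[
\norm{z\pm r_j/\kappa}^2=1+\norm{r_j}^2/\kappa^2\pm w_0\,r_j\tran z,
\]
so $z\in\Xt$. Furthermore,
\[
r_j=\frac{\kappa+1}{2}\cdot\frac{r_j}{\kappa}-\frac{\kappa-1}{2}\cdot\frac{-r_j}{\kappa}
\]
shows that $\Lambda(r_j)\le\kappa$. Convexity gives $\Lambda(z)\le\kappa$.

In case (N), suppose $e(x)\le\eta$.
The first two rows place both $\norm x^2$ and $\norm x^2+w_0r_j\tran x$ in $[1-\eta,1+w_0+\eta]$.
Thus $\abs{r_j\tran x}\le1+2\eta/w_0\le1+\kappa$ for all $j$.
By (N), $\norm x^2\le(1+\kappa)^2\gamma<1-\eta$, a contradiction.

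\emph{Hardness of (b).}
Put $\varepsilon=\kappa-\theta$ and choose rational $\gamma,h>0$ with
\begin{equation}
(\kappa+1)^2(4\gamma+h^2)\le\frac{\varepsilon}{2\kappa}.
\label{eq:choice}
\end{equation}
Set $w_0=(1+h^2)/\kappa$ and $L=w_0/(2h)$.
Write points of $\R^d\times\R$ as $x=(z,\zeta)$, let $G=\{\zeta\ge h\}$, and take the anchors
\[
g_\pm=\big(0,(\kappa\pm1)L\big),\qquad g_j=\big(w_0r_j/2,\ \kappa L\big).
\]
In terms of $f_x(a)\doteq\norm{x-a}^2-\norm a^2=\norm x^2-2a\tran x$, the intervals are
\begin{equation}
f_x(g_-)\in[0,w_0],\qquad f_x(g_+),\,f_x(g_j)\in[-w_0,0].
\label{eq:intervals}
\end{equation}
The corresponding squared-range endpoints are nonnegative, since \eqref{eq:choice} implies $4\kappa h^2\le1$ and hence $L^2\ge w_0$.
The point $x^\star=0$ is feasible.
It equals $\frac{\kappa+1}2g_--\frac{\kappa-1}2g_+$, so $\Lambda(x^\star)\le\kappa$.

In case (Y), the point $x=(z,h)$ has $\norm x^2=\kappa w_0$.
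Since $2Lh=w_0$, we get $f_x(g_\pm)=\mp w_0$ and $f_x(g_j)=-w_0r_j\tran z$.
Thus $x\in\Xt\cap G$.

In case (N), suppose $e(x)\le\theta w_0$.
Then $\abs{f_x}\le(1+\theta)w_0$ at every anchor.
The identities
\begin{align*}
f_x(g_-)-f_x(g_+)&=2w_0\zeta/h,\\
\tfrac12\big(f_x(g_-)+f_x(g_+)\big)-f_x(g_j)&=w_0\,r_j\tran z
\end{align*}
give $\abs\zeta\le(\kappa+1)h$ and $\abs{r_j\tran z}\le2(\kappa+1)$.
By (N) and \eqref{eq:choice}, $\norm x^2\le\varepsilon/(2\kappa)\le\varepsilon w_0/2$.
If $\zeta\ge h$, then
\[
f_x(g_+)\le\varepsilon w_0/2-(\kappa+1)w_0<-(1+\theta)w_0,
\]
a contradiction. Hence $\Xt^{\theta w_0}\cap G=\varnothing$.
\end{proof}

By part (b), the coordinate box of $\X$ computed in \cite{CalafioreSIAM,CalafioreGeo} has the best worst-case inflation factor of any polynomial-time outer box for $\Xt$, unless $\mathrm{P}=\mathrm{NP}$.
The virtual anchor escapes this bound because it may discard feasible points that violate the prior $\Lambda\le\kappa$.

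The theorem also shows that, without a restriction on the target, every constant factor is NP-hard to achieve.
A slowly growing factor is attainable, by reduction to the following result of \cite{NRT1999}.
If $B_1,\dots,B_m\succeq0$ have a positive definite sum, the semidefinite relaxation of $\max\{u\tran B_0u:u\tran B_iu\le1,\ i=1,\dots,m\}$ overestimates the optimum by a factor of at most $2\ln(2m^2)$.

\begin{proposition}
\label{prop:log}
Let $\theta_m=16\sqrt{\ln(2m^2)}$.
Given rational data with arbitrary positive widths and a halfspace $G=\{x:v\tran x\ge\beta\}$, one can distinguish in polynomial time the case $\Xt\cap G\ne\varnothing$ from the case in which no point of $G$ is feasible after each interval is extended by $\theta_mw_i$ at both ends.
\end{proposition}

\begin{proof}
For $u=(u_x,u_t)\in\R^{n+1}$, define the norm $\norm u_{\mathcal P}=\max_i\abs{u_t-2u_x\tran a^{(i)}}/w_i$, in which $\mathcal P$ has diameter at most one.
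Let $q(x,t)=\norm x^2-t$ and $\mathcal P_G=\mathcal P\cap(G\times\R)$.
Points of $\Xt\cap G$ correspond to zeros of $q$ in $\mathcal P_G$.
Find $z_0\in\mathcal P_G$ with $q(z_0)\le0$, and reject if there is none.
Let $z_1$ minimize $v\tran x$ over $\mathcal P_G$, let $\bar u$ maximize $v\tran u_x$ over the unit ball of $\norm\cdot_{\mathcal P}$, and put
\[
\mathcal B=\{u:\norm u_{\mathcal P}\le4,\ v\tran u_x=0\}.
\]
For $z\in\mathcal P_G$ there is $\tau\in[0,1]$ with $2(z-z_1-\tau\bar u)\in\mathcal B$.
So $z$ is the midpoint of $z_1+2\tau\bar u$ and a point of $z_1+\mathcal B$.
If $q(z)=0$, convexity shows that $q\ge0$ at $z_1+2\bar u$ or somewhere on $z_1+\mathcal B$.

Write $q(z_1+u)=q(z_1)+g\tran u+\norm{u_x}^2$.
Let $\alpha_1$ and $\alpha_2$ be the maxima of $g\tran u$ and $\norm{u_x}^2$ on $\mathcal B$, attained at $u_1$ and $u_2$.
Solving the semidefinite relaxation within a factor of two gives $\hat\alpha_2\in[\alpha_2,R^2\alpha_2]$, where $R=\theta_m/8$.
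Accept exactly when $q(z_1+2\bar u)\ge0$ or $q(z_1)+\alpha_1+\hat\alpha_2\ge0$.
Every instance with $\Xt\cap G\ne\varnothing$ is accepted.

Conversely, acceptance implies $q(z_2)\ge0$ for some
\[
z_2\in\{z_1+2\bar u,\ z_1+2u_1,\ z_1\pm2Ru_2\}.
\]
Indeed, under the second test, use $u_1$ if $\alpha_1\ge\hat\alpha_2$, and otherwise use $u_2$ with the sign that makes the linear term nonnegative.
Now $z_2\in G\times\R$ and $\norm{z_2-z_1}_{\mathcal P}\le\theta_m$.
The segment $[z_0,z_2]$ therefore contains a zero of $q$ that lies in $G\times\R$ within distance $\theta_m$ of $\mathcal P$.
Its $x$-component satisfies the extended intervals.
\end{proof}

\section{Guarantees for anchor selection}
Consider an affinely spanning pool $b^{(1)},\dots,b^{(N)}$, from which a subset $\mathcal I$ of $k$ anchors is chosen offline, with $n+1\le k<N$.
Let $S_{\mathcal I}$ and $\Lambda_{\mathcal I}$ be its scatter matrix and Lebesgue function.
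The exchange argument of D-optimal design \cite{Madan2019,Bhaskara2023}, which we repeat for completeness, bounds $\Lambda_{\mathcal I}$.
Lemma~\ref{lem:key} then certifies consistency even with the measurements that were not taken.

\begin{proposition}
\label{prop:D}
Suppose that $\det S_{\mathcal I}>0$ and that no exchange of one anchor increases it, as holds for a maximizer of the D-score.
Then, on the convex hull of the pool,
\[
\Lambda_{\mathcal I}\le\kappa_D\doteq\sqrt{\frac{k(n+1)}{k-n}} .
\]
Let the target lie in this hull and satisfy $N$ intervals of width $w_0$, one for each pool anchor.
Build $\X$ and $\Xv$ from $\mathcal I$ alone, with $\bar W=\kappa_Dw_0$.
With respect to all $N$ intervals, the backward error is at most $2\kappa_Dw_0$ on $\X$ and at most $\frac32\kappa_Dw_0$ on $\Xv$.
\end{proposition}

\begin{proof}
Put $\hat b_j=(b^{(j)},1)$, $F=\sum_{i\in\mathcal I}\hat b_i\hat b_i\tran$, and $\tau_{ij}=\hat b_i\tran F^{-1}\hat b_j$.
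Then $\det F=k\det S_{\mathcal I}$.
Exchanging $i\in\mathcal I$ for $j\notin\mathcal I$ multiplies this determinant by
\[
(1-\tau_{ii})(1+\tau_{jj})+\tau_{ij}^2\le1 .
\]
Sum over $i\in\mathcal I$, using $\sum_i\tau_{ii}=n+1$ and $\sum_i\tau_{ij}^2=\tau_{jj}$, to obtain $\tau_{jj}\le(n+1)/(k-n)$.
Since $\hat b_j=\sum_{i\in\mathcal I}\tau_{ij}\hat b_i$, Cauchy--Schwarz gives $\Lambda_{\mathcal I}(b^{(j)})\le\kappa_D$.
The bound is trivial for $j\in\mathcal I$ and extends to the hull by convexity.

For $x\in\X$, apply \eqref{eq:interp} at $a=b^{(j)}$ with $s=e(x)$, the backward error for $\mathcal I$. This gives
\[
\big|\norm{x-b^{(j)}}^2-\norm{x^\star-b^{(j)}}^2\big|\le\kappa_Dw_0+e(x).
\]
Propositions~\ref{prop:X} and~\ref{prop:virt} bound the last term.
\end{proof}

\begin{remark}[The E-score has no such guarantee]\rm
\label{rem:E}
Take $k=3$ and the pool $(0,1)$, $(\pm\sqrt3/2,-1/2)$, $(L,0)$, with $L>1$.
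The first three points have scatter matrix $\frac32I$.
Every other triple has vertical scatter at most $7/6$, so the E-score selects the first three for all $L$.
They have unit norm, hence $\Lambda_{\mathcal I}\ge L$ at the target $(L,0)$.
By Proposition~\ref{prop:exact}, the worst-case backward error of $\X$ is at least $(L-o(1))w_0$ as $w_0\to0$, and $L$ is arbitrary.
\end{remark}

\section{Closed-form examples}
Theorem~\ref{thm:main} needs high dimension. The following examples show what convexity alone costs in low dimension.

\subsection{Why the virtual anchor is needed}
Work in $\R^2$ with a small $h>0$.
Take $w_0$, $L$, and the anchors $g_\pm$ with their intervals from the proof of Theorem~\ref{thm:main}(b).
Add the anchor $g=(w_0/4,\kappa L)$ with $f_x(g)\in[-w_0/2,w_0/2]$.
The target $0$ and the points $(\pm1,h)$ are feasible.
The midpoint $x_0=(0,h)$ of the latter has $f_{x_0}(g_+)=-w_0-1$, so
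\[
e(x_0)\ge1=\frac{\kappa w_0}{1+h^2}.
\]
Letting $h\to0$ shows that no convex enclosure of $\Xt$ improves the constant in \eqref{eq:sandwich}, even with three anchors in the plane.

Intersecting $\X$ with the prior region $\{\Lambda\le\kappa\}$ does not remove $x_0$, which lies between $0$ and $g_+$.
However, $\sigma_\star\ge e(x_0)\ge1$, so the virtual anchor has squared range at most $\kappa w_0-1=h^2$.
The backward error thus drops from at least $1$ to at most $h^2$.

\subsection{The limit of any convex refinement}
Place anchors at the vertices of a regular simplex with squared edge length $w_0$, each with interval $[0,w_0]$.
Its squared circumradius is $R^2=nw_0/(2n+2)$.
Add an anchor at the center with interval $[R^2,R^2+w_0]$.
All vertices are feasible and have $\Lambda=1$.
Any convex set containing them contains the center, whose backward error is $R^2$.
For $\kappa=1$, the constant $1/2$ in \eqref{eq:sandwich2} therefore cannot be reduced below $1/3$ in the plane or $3/8$ in space, whatever the computational effort.

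\section{Practical implications and limitations}
Before measurements are taken, the relevant design quantity is the maximum $\kappa$ of $\Lambda$ over the operating region.
For a polytopic region it is found by one linear program per vertex.
Afterwards, one quadratic program returns the certificate $\sigma_\star$ and the virtual anchor.
For equal widths, \eqref{eq:sandwich} and \eqref{eq:sandwich2} then compare the diameter, volume, or any other monotone size measure of the computed set with that of an exact feasible set for worse sensors.

With unequal widths, such as those produced by bounded errors on unsquared ranges, Propositions~\ref{prop:X} and~\ref{prop:virt} still apply, for instance with $\bar W=\kappa\max_iw_i$.
The relative inflation of a narrow interval can then be large, and we claim sharp complexity thresholds only for equal widths.
Also, a small backward error does not imply a small distance to $\Xt$, since the feasible set may itself be sensitive to the intervals.

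\section{Conclusions}
For equal squared-range widths, variable dimension, and a fixed rational bound $\kappa$ on the target's Lebesgue function, we determined the noise inflation that polynomial-time multilateration requires unless $\mathrm{P}=\mathrm{NP}$.
It is $1+2\kappa$ for directional bounds on the feasible set, attained by $\X=\Xd\cap\Hset$, and $1+\kappa$ for fitting the data, attained with one virtual anchor.
The D-score bounds $\kappa$ on the convex hull of any affinely spanning pool, while the E-score does not.
We leave open the exact thresholds when $\kappa$ grows with $m$, and their analogues for a prescribed ratio of unequal widths.

\end{document}
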